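# INFERRING REGULAR LANGUAGES IN LINEAR UPDATE TIME FROM FEW NEGATIVE DATA

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We give a deterministic algorithm that builds a Deterministic Finite Automaton consistent with positive and negative data of total size $N$ in $O(N)$ time and space. It returns the minimal $n$-state automaton of the target language as soon as the data include a characteristic sample of $O(n^2)$ positive strings and fewer than $n$ negative strings, all shorter than $2n$. Over $k$ letters and for any rational $c>2$, a variant with the same running time needs $O(n^c)$ positive strings and only $(1+o(1))\,n/((c-2)\log_k n)$ negative ones. This number is optimal, leading constant included, among algorithms of any running time. Under the Strong Exponential Time Hypothesis, not even an incremental algorithm can improve the worst-case update time by a polynomial factor.

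## 1. Introduction

In Gold's model of inductive inference, the regular languages can be identified from positive and negative data, but not from positive data alone [1]. Although finding a smallest consistent Deterministic Finite Automaton (DFA) is NP-hard, identification is possible in polynomial time [2]. The standard method is the state-merging algorithm of Oncina and García [3], now called RPNI. It always returns a consistent DFA, in time $O(N_+^3N_-)$ for positive and negative data of sizes $N_+$ and $N_-$. It returns the minimal automaton of an $n$-state target once the data include a characteristic sample of $O(n^2)$ strings of each sign.

How far can the update time be lowered? The question has little content unless the data are also bounded, because an algorithm can always postpone its work until many more examples have arrived [4]. The usual requirement is therefore polynomial time together with polynomial characteristic samples [5]. Within it, Lang's form of state merging [6] takes time $O(Nq^2)$, where $N$ is the size of the data and $q$ is the number of states returned. One can also simulate a query algorithm such as Angluin's [7] on the sample [8, 9]. Each equivalence query then costs a pass over the data, and there may be $n$ of them. We know of no earlier consistent algorithm with both linear running time and polynomial characteristic samples.

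A second question is how much negative information is needed. It has been studied for algorithms that receive all the positive data and have no resource bounds [10]. RPNI may need about $n^2/8$ negative strings however many positive ones it is given (Proposition 5.1). The closest quantitative result that we know belongs to query learning. Balcázar, Díaz, Gavaldà and Watanabe [11] showed that, with polynomially many membership queries, the order $n/\log n$ of equivalence queries is necessary and sufficient. Their lower bound does not transfer to characteristic samples, which are chosen with knowledge of the target and may even encode its automaton.

In this paper we answer both questions with a single algorithm. It is consistent on every sample and runs in deterministic time and space $O(N)$ (Theorem 4.3). The speed costs no additional data: over $k$ letters, at most $n(kn+1)$ positive and $n-1$ negative strings form a characteristic sample. A parameter trades positive strings for negative ones, and with $O(n^c)$ positive strings, $c>2$, it is enough to have $(1+o(1))\,n/((c-2)\log_k n)$ negative ones (Theorem 4.2). We prove that no algorithm can do with asymptotically fewer (Corollary 5.1). Finally, RPNI is not incremental, which [3] counts as a drawback. We show that, under a standard hypothesis, keeping information between updates cannot bring the worst-case update time down to $N^{1-\varepsilon}$ (Theorem 5.2). Our characteristic samples differ from those of [3], and we do not claim success on every sample that is complete in the sense of that paper.

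The algorithm compares prefixes by their tails in the positive data, as Biermann and Feldman did [12], and uses the negative data to decide which tails to look at. Several other ingredients are also borrowed. Tables of prefixes and tests come from [2, 7], the insertion of all suffixes of a string from [13], and the use of least counterexamples from the line of work in [14]. Preceding each test by all short strings is the device of Vasilevskii and Chow [15, 16], and a look-ahead of this kind underlies [11]. Characteristic samples are read off an ideal execution in [8, 9], and labels missing from a sample are supplied by default in [17]. Partition refinement is classical [18]. Our contribution is a combination in which each position of the data receives only constant work, together with the bounds on negative data and on incremental algorithms.

## 2. Basic Concepts And Notation

The alphabet $\Sigma$ is fixed and has $k\ge2$ letters. Constants in $O(\cdot)$ may depend on $k$. We write $\lambda$ for the empty string and $\Sigma^{\le j}$ for the set of strings of length at most $j$. The sets of prefixes and suffixes of the strings of $X$ are $Pr(X)$ and $Suf(X)$. Strings are ordered by length and, within a length, alphabetically. This order $<$ is a well-order, and $u<v$ implies $xuy<xvy$.

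Every DFA $(Q,\Sigma,\delta,q_0,F)$ has a total transition function. For a language $L$, let $T_L(u)=\{w\mid uw\in L\}$ be the set of tails of $u$, and write $u\equiv v$ if $T_L(u)=T_L(v)$. The canonical automaton $A(L)$ is the minimal DFA of $L$, and has one state for each class of $\equiv$. We say that $L$ *has $n$ states* if $A(L)$ does.

A *sample* is a pair $S=(S_+,S_-)$ of disjoint finite sets of strings. We also write $S$ for their union. Its *size* is
$$N=\sum_{x\in S}(|x|+1).$$
It is a sample *of* $L$ if $S_+\subseteq L$ and $S_-\cap L=\emptyset$. A DFA is *consistent* with $S$ if $S$ is a sample of its language. A sample $C$ of $L$ is *characteristic* for an algorithm if, on every sample of $L$ that includes $C$, the algorithm returns a DFA accepting $L$.

Time and space are measured on a unit-cost random access machine with words of $\Theta(\log N)$ bits and the usual arithmetic and bit operations.

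## 3. Inference Algorithm

The algorithm has as a parameter a nondecreasing function $h$ from the positive to the nonnegative integers. The basic version is $h=0$. It maintains a set $R$ of strings that serve as states, a suffix-closed set $E$, and a finite set $W\supseteq E$ of *tests*.

**Definition 3.1**

The *row* of a string $v$ is $row(v)=\{w\in W\mid vw\in S_+\}$. A *conflict* of two strings $u,v$ is any string $w$ such that one of $uw,vw$ belongs to $S_+$ and the other to $S_-$.

Thus a row treats a missing string as negative, whereas a conflict needs explicit evidence of both signs.

### 3.1 Operation Extend

Given a string $w$, the operation $Extend(w)$ takes the suffixes $e$ of $w$ that are not yet in $E$, shortest first, and for each of them performs
$$E:=E\cup\{e\};\qquad \rho(e):=h(|E|);\qquad W:=W\cup\Sigma^{\le\rho(e)}e .$$
The value of $|E|$ just after $e$ is inserted is the *rank* of $e$. The set $E$ remains suffix-closed and included in $W$ after every insertion.

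### 3.2 The Inference Algorithm

1. Set $E:=\emptyset$ and $W:=\emptyset$, and call $Extend(\lambda)$. Set $R:=\{\lambda\}$ and $B:=\Sigma$.

2. While $B\neq\emptyset$, remove its least string $v=pa$, with $a\in\Sigma$, and *examine* it as follows.

   - **(a)** If no $u\in R$ has $row(u)=row(v)$, promote $v$.
   - **(b)** If $u\in R$ has $row(u)=row(v)$ and $u,v$ have no conflict, set $\delta(p,a):=u$.
   - **(c)** If $u\in R$ has $row(u)=row(v)$ and $u,v$ have a conflict, call $Extend(w)$ on their least conflict $w$, and promote $v$.

   To *promote* $v$ is to set $R:=R\cup\{v\}$, $\delta(p,a):=v$ and $B:=B\cup v\Sigma$.

3. Let $H=(R,\Sigma,\delta,\lambda,R\cap S_+)$, and let $X$ be the set of strings of $S$ that $H$ misclassifies. If $X=\emptyset$, return $H$. Otherwise return the following correction of $H$.

   Add a new state $[z]$ for each $z\in Pr(X)$, and make $[\lambda]$ the initial state. On the letter $a$, the state $[z]$ goes to $[za]$ if $za\in Pr(X)$, and to the state $\delta(\lambda,za)$ of $H$ otherwise. It is final iff $z$ belongs to the symmetric difference $L(H)\triangle X$.

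The correction changes the answer only on $X$. The generalization made by $H$ is therefore kept when the sample is not characteristic.

### 3.3 Example

We use the target of the example in [3], the binary strings whose numbers of 0's and 1's are congruent modulo 3. Let $h=0$, $S_+=\{\lambda,01,10,000\}$ and $S_-=\{00\}$. At the start $W=\{\lambda\}$ and $row(\lambda)=\{\lambda\}$.

The string $0$ has an empty row and is promoted by (a). The string $1$ also has an empty row. Since $00\in S_-$ and $10\in S_+$, the strings $0$ and $1$ have the conflict $0$. Case (c) gives $W=\{\lambda,0\}$ and promotes $1$. The rows of the states $\lambda,0,1$ are now $\{\lambda\},\emptyset,\{0\}$. The remaining strings all fall under (b):

| $v$ | $row(v)$ | transition |
|---|---|---|
| $00$ | $\{0\}$ | $\delta(0,0)=1$ |
| $01$ | $\{\lambda\}$ | $\delta(0,1)=\lambda$ |
| $10$ | $\{\lambda\}$ | $\delta(1,0)=\lambda$ |
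| $11$ | $\emptyset$ | $\delta(1,1)=0$ |

The result is the canonical automaton, obtained with one negative string.

## 4. Identification In The Limit

An algorithm identifies $L$ in the limit if, on every enumeration of all strings with their correct signs, its conjectures are eventually one fixed automaton for $L$. Any finite sample of $L$ eventually appears in such an enumeration. So it is enough to find a sample whose presence forces the output $A(L)$. We obtain it by following the algorithm when nothing is missing from the data.

### 4.1 Preliminary definitions

Let $L$ have $n$ states.

*Short prefixes.* $Sp(L)$ consists of the least string of each class of $\equiv$. It is prefix-closed, since $u'\equiv u$ and $u'<u$ imply $u'a\equiv ua$ and $u'a<ua$. It has $n$ elements, which therefore have length at most $n-1$.

*Nucleus.* $K(L)=\{\lambda\}\cup Sp(L)\Sigma$. It includes $Sp(L)$ and has $kn+1$ elements. These two notions are those of [3], adapted to total automata.

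*Least separators.* A string $w$ *separates* $u$ and $v$ if exactly one of $uw,vw$ is in $L$. For $u\not\equiv v$, let $sep(u,v)$ be the least such string, and put
$$Sep(L)=\{\lambda\}\cup\{sep(u,v)\mid u\not\equiv v\}.$$

*Ideal run.* This is the execution of steps 1 and 2 with $S_+=L$ and $S_-=\Sigma^*-L$. Each step is well defined although these sets may be infinite. The conflicts of two strings are then exactly the strings that separate them.

### 4.2 The characteristic sample

**Lemma 4.1**

On any sample, and in the ideal run, the strings of $R$ have pairwise different rows before and after each iteration. In particular, the string $u$ in (b) and (c) is unique. On a sample of size $N$ the algorithm makes at most $k(N+1)$ iterations and returns a consistent DFA.

*Proof:*

Different rows stay different when $W$ grows. In case (a) the row of $v$ is new. In case (c) it differs from the rows of $R-\{u\}$, and after $Extend(w)$ the test $w$ belongs to exactly one of $row(u)$ and $row(v)$. This proves the first assertion.

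All strings outside $Pr(S_+)$ have an empty row, so $|R|\le|Pr(S_+)|+1\le N+1$. Every examined string is in $R\Sigma$ and is examined once. At the end $\delta$ is total. The automaton returned accepts $L(H)\triangle X$, and so it is consistent. ❑

**Lemma 4.2**

$Sep(L)$ is suffix-closed and has at most $n$ elements, each of length at most $n-1$.

*Proof:*

Let $aw=sep(u,v)$. Then $w$ separates $ua$ and $va$. If some $w'<w$ did so, then $aw'<aw$ would separate $u$ and $v$. Hence $w=sep(ua,va)$, and the set is suffix-closed.

Let $w_1<\dots<w_t$ be the different values of $sep$. For $0\le i\le t$, let $\pi_i$ be the partition of the $n$ classes in which two classes share a block iff none of $w_1,\dots,w_i$ separates them. If $w_i=sep(u,v)$, the classes of $u$ and $v$ share a block of $\pi_{i-1}$ but not of $\pi_i$. Each partition is thus strictly finer than the previous one, so $t\le n-1$ and $|Sep(L)|\le n$. A suffix-closed set with at most $n$ elements has no string of length $n$ or more. ❑

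**Lemma 4.3**

The ideal run examines only strings of $K(L)$. It stops with $R=Sp(L)$, $E\subseteq Sep(L)$ and $\delta(p,a)\equiv pa$ for all $p\in R$ and $a\in\Sigma$.

*Proof:* (By induction on the iterations)

Assume that $E\subseteq Sep(L)$, that each string examined so far was promoted iff it is in $Sp(L)$, and that each transition defined so far satisfies $\delta(p,a)\equiv pa$. This holds after step 1. Let $v=pa$ be the next string examined. Since $p\in R\subseteq Sp(L)$, we have $v\in K(L)$.

We first show that every $z\in Sp(L)$ with $z<v$ is in $R$. Let $z$ be the least exception. Then $z=p'a'$ with $p'\in Sp(L)$ and $p'<z$, so $p'\in R$ and $z$ has been put in $B$. It has not been examined, for it would have been promoted. This contradicts the choice of $v$ as the least string of $B$.

There are now two cases.

1) Suppose $v\notin Sp(L)$. The short prefix $u\equiv v$ is smaller than $v$, so it is in $R$. The two strings have the same row and no conflict. By the uniqueness in Lemma 4.1, case (b) sets $\delta(p,a)=u$.

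2) Suppose $v\in Sp(L)$. No string of $R$ is equivalent to $v$, so (a) or (c) applies and $v$ is promoted. In case (c) the argument of $Extend$ is $sep(u,v)$, all of whose suffixes are in $Sep(L)$ by Lemma 4.2.

The assumptions are preserved in both cases. As $K(L)$ is finite, the run stops. At that moment $B$ is empty, and the argument on the least exception gives $R=Sp(L)$. ❑

Let $W_L$ be the final value of $W$ in the ideal run. Let $(u_j,v_j,w_j)$, $1\le j\le r$, be the values of $(u,v,w)$ at its executions of case (c). We define the sample $C(L)=(C_+,C_-)$ by
$$C_+=K(L)\,W_L\cap L,\qquad C_-=\{u_jw_j,\ v_jw_j\mid 1\le j\le r\}-L .$$
Least separators can be found by breadth-first search on pairs of states. Hence $C(L)$ can be computed from $A(L)$ and $h(1),\dots,h(n)$ in time polynomial in $n$ and $k^{h(n)}$.

**Lemma 4.4**

The strings of $C(L)$ have length at most $2n-1+h(n)$. Moreover, for every integer $s\ge0$,
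$$|C_+|\le n(kn+1)\sum_{i=0}^{h(n)}k^i,\qquad |C_-|\le ks+\frac{n-1}{h(s+1)+1}.$$

*Proof:*

By Lemmas 4.2 and 4.3 all ranks are at most $n$, so $W_L\subseteq\Sigma^{\le h(n)}Sep(L)$. Every string of $C(L)$ is in $K(L)W_L$. This gives the bounds on the lengths and on $|C_+|$.

Exactly one of $u_jw_j$ and $v_jw_j$ is outside $L$, so $|C_-|\le r$. Consider the moment just before $Extend(w_j)$ is called. The rows of $u_j$ and $v_j$ are equal and $w_j$ separates the two strings, so $w_j\notin W$. Let $e_j$ be the longest suffix of $w_j$ that is in $E$. Since $\Sigma^{\le\rho(e_j)}e_j\subseteq W$, we have
$$|w_j|-|e_j|\ge\rho(e_j)+1 .$$
The call inserts exactly $|w_j|-|e_j|$ strings into $E$, and the first of them belongs to $\Sigma e_j$.

No string is inserted twice, so a given string occurs as $e_j$ for at most $k$ values of $j$. Thus $e_j$ has rank at most $s$ in at most $ks$ calls. Each of the other calls inserts at least $h(s+1)+1$ strings, and at most $n-1$ strings are inserted after $\lambda$. ❑

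**Theorem 4.1**

On every sample $S$ of $L$ that includes $C(L)$, the algorithm returns $A(L)$.

*Proof:*

From $C_+\subseteq S_+\subseteq L$ we get
$$zw\in S_+\iff zw\in L\qquad\text{for all }z\in K(L),\ w\in W_L. \tag{1}$$
We show by induction that the run on $S$ makes the same moves as the ideal run. They agree after step 1. Suppose that they agree until $v$ is examined. Then $R\cup\{v\}\subseteq K(L)$ and $W\subseteq W_L$, so by (1) the strings of $R\cup\{v\}$ have the same rows in both runs. We distinguish the three possible moves of the ideal run.

1) If it applies (a), so does the run on $S$, because (a) depends only on these rows.

2) If it applies (b), then $u\equiv v$. Equivalent strings have no conflict in a sample of $L$, so the run on $S$ applies (b) with the same $u$.

3) If it applies (c), then $(u,v)=(u_j,v_j)$ for some $j$, and $w_j\in W_L$. One of $uw_j,vw_j$ is in $C_+$ and the other is in $C_-$, so $w_j$ is a conflict in $S$. Every conflict in $S$ separates $u$ and $v$, so none is smaller than $w_j=sep(u,v)$. The run on $S$ therefore calls $Extend(w_j)$ and promotes $v$.

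By Lemma 4.3, $H$ has the state set $Sp(L)$ and satisfies $\delta(p,a)\equiv pa$. By (1) with $w=\lambda$, its final states are $Sp(L)\cap L$. Hence $H$ is $A(L)$ and $X=\emptyset$. ❑

**Theorem 4.2**

For every $h$, the algorithm identifies the class of regular languages in the limit. A language with at most $n$ states has a characteristic sample with the following bounds.

1. For $h=0$: at most $n(kn+1)$ positive and $n-1$ negative strings, all shorter than $2n$.
2. For $h(i)=\lfloor(c-2)\log_k i\rfloor$, with $c>2$ rational: $O(n^c)$ positive strings and at most
$$(1+o(1))\,\frac{n}{(c-2)\log_k n}$$
negative strings, all of length at most $2n+O(\log n)$.

*Proof:*

Identification follows from Theorem 4.1. The bounds of Lemma 4.4 are nondecreasing in $n$, so they hold for all languages with at most $n$ states. For part 1 take $s=0$. For part 2 we have $k^{h(n)}\le n^{c-2}$, and we take $s=\lfloor n/(\log_k n)^2\rfloor$. Then $ks=o(n/\log n)$ and
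$$h(s+1)+1>(c-2)(\log_k n-2\log_k\log_k n).$$
❑

The algorithm does not need to know $n$. If for $h=0$ we supply every string of $K(L)W_L$ with its sign, which is still at most $n(kn+1)$ strings, then any two short prefixes have a conflict by Lemma 4.1. The output is then also a smallest consistent DFA, as it is in [3].

### 4.3 Complexity

We assume that $h(1),\dots,h(N+1)$ can be tabulated in time $O(N)$. This holds for both choices in Theorem 4.2: if $c-2=\alpha/\beta$ with $\alpha,\beta$ positive integers, then $h(i)$ is the largest $j$ with $k^{j\beta}\le i^\alpha$.

A *cut* is a pair $(z,y)$ with $zy\in S$. There are exactly $N$ cuts, and we will charge constant work to each of them.

We first build the prefix tree of $S$ and the prefix tree of the reversed strings. Their nodes represent $Pr(S)$ and $Suf(S)$, and we refer to these strings by their node numbers. The cuts of each $x\in S$ are stored in an array, with their two node numbers and the sign of $x$. Each node stores its length and the list of the cuts in which it occurs.

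We number $Suf(S)$ in increasing order, one length at a time. Given the ordered suffixes of length $\ell$, we go through the letters $a$ in order and, for each letter, through these suffixes $y$ in order, listing $ay$ if it exists. All this takes time and space $O(N)$.

We use the following theorem of Hagerup, Miltersen and Pagh [19]: a dictionary for $m$ keys of one machine word each, with $O(m)$ space and constant worst-case access time, can be built deterministically in time $O(m\log m)$. It is needed only to keep the space linear, since a directly addressed table of the cuts would give the time bounds of the next lemma.

**Lemma 4.5**

After a preprocessing in time and space $O(N)$, we can decide in constant time, for given $u\in Pr(S)$ and $w\in Suf(S)$, whether $uw$ is in $S_+$, in $S_-$ or in neither.

*Proof:*

Let $b=\lceil\log_kN\rceil+1$. For each $x\in S$ and each multiple $j$ of $b$ with $0\le j\le|x|$, write
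$$x=zty,\qquad |z|=j,\qquad |t|=\min(b,|x|-j).$$
Store the sign of $x$ under the key made of the number of $z$, the string $t$ with its length, and the number of $y$. A key has $O(\log N)$ bits and determines $x$.

Only $O(\sqrt N)$ strings are shorter than $\frac12\log_kN$, so $S$ has $O(N/\log N)$ strings. The number of keys is at most $|S|+N/b=O(N/\log N)$, and the dictionary is built in time $O(N)$. With a sliding window we also store at every cut, as an integer in base $k$, the next $b$ letters, or all the remaining letters if there are fewer.

Given $u$ and $w$, let $j$ be the largest multiple of $b$ with $j\le|u|$, and factor $uw=zty$ by the same rule. Then $z$ is a prefix of $u$, $y$ is a suffix of $w$, and $t$ is a suffix of $u$ followed by a prefix of $w$. Take one cut in which $u$ occurs and one in which $w$ occurs. Indexing in their arrays gives the numbers of $z$ and $y$. A constant number of arithmetic operations, with a table of the powers $k^0,\dots,k^b$, gives $t$. The resulting key is in the dictionary iff $uw\in S$, and in that case it gives the sign. ❑

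**Theorem 4.3**

On every sample of size $N$, the algorithm runs in deterministic time and space $O(N)$.

*Proof:*

*The set $B$.* Strings are examined in increasing order. When $v$ is promoted, each string of $B$ has the form $p'a'$ with $p'<v$, so it is smaller than all strings of $v\Sigma$. Hence $B$ is a first-in first-out queue. A string $pa$ in $B$ is represented by the state $p$, the letter $a$ and its node in $Pr(S)$. One additional node $\bot$ stands for all strings outside $Pr(S)$. Such strings always have an empty row and no conflicts.

*Maintaining $W$.* Only the tests in $Suf(S_+)$ can occur in a row, so we only mark those. Each $x\in S_+$ has a counter $\tau(x)$, initially $-1$. When $e$ enters $E$, we go through the cuts $(z,e)$ with $x=ze\in S_+$. For each of them, while $\tau(x)<\min(|x|,|e|+\rho(e))$, we increase $\tau(x)$ by one and mark the suffix of $x$ of length $\tau(x)$, unless it is already marked.

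Every string of $\Sigma^{\le\rho(e)}e\cap Suf(S_+)$ is marked after this. Conversely, a string marked here is either in $\Sigma^{\le\rho(e)}e$ or is a suffix of $e$, and in the second case it is in $E$. So the marked strings are exactly those of $W\cap Suf(S_+)$.

The strings to be inserted by $Extend(w)$ are found by climbing from $w$ in the reversed tree until $E$ is reached. Each string enters $E$ at most once, so each cut is visited at most once. Each counter $\tau(x)$ increases at most $|x|+1$ times. The total cost is $O(N)$.

*Comparing rows.* We maintain the partition of $Pr(S)\cup\{\bot\}$ by equality of rows. Each node stores the number of its block. Each block stores the string of $R$ that it contains, if any. There is at most one, by Lemma 4.1.

When a test $w$ is marked, we go through the nodes $z$ with $zw\in S_+$. We move each from its block to a twin block, which is created the first time that the old block is met for this $w$. If $z$ represents the string of $R$ stored in the old block, that record moves with it. Blocks that become empty are simply abandoned.

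This costs constant time for each cut $(z,w)$. Each test is marked once, so the total time and the number of blocks created are $O(N)$. The string $u\in R$ with $row(u)=row(v)$ is now found, or seen not to exist, in constant time. A promotion is also recorded in constant time.

*Finding conflicts.* If $u$ or $v$ is represented by $\bot$, there is no conflict. Otherwise, any conflict $w$ of $u$ and $v$ gives a cut $(v,w)$. We go through these cuts, obtain the sign of $uw$ by Lemma 4.5, and keep the conflict with the least number. Each $v$ is examined once and is compared with at most one $u$. Each cut is thus visited at most once here, and the total cost is $O(N)$.

*Step 3.* Running $H$ on all the strings of $S$ takes time $O(N)$. It yields $X$ and the state $\delta(\lambda,z)$ for each $z\in Pr(S)$. The correction adds at most $N$ states, at constant cost each.

By Lemma 4.1 there are $O(N)$ iterations, so the remaining work is also $O(N)$. ❑

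## 5. Lower Bounds

### 5.1 Negative data

We begin with the algorithm of [3]. It takes the states of the prefix tree of $S_+$ in increasing order, and merges each with an earlier block whenever this can be done without accepting a negative string. Merges are never undone.

**Proposition 5.1**

For each $t=2^d$ there is a language with $2t+1$ states for which every characteristic sample for the algorithm of [3] has at least $t(t-1)/2$ negative strings.

*Proof:*

Let $u_1<\dots<u_t$ be the strings of length $d$ over two letters $a,b$, and let $L=\{u_ia^i\mid1\le i\le t\}$. The $t-1$ prefixes shorter than $d$ have pairwise different sets of tails, each with at least two elements. The other sets of tails are $\{a^i\}$ for $0\le i\le t$, and $\emptyset$. So $L$ has $2t+1$ states.

Enlarge the positive part of a characteristic sample to all of $L$. The output must still accept $L$. Prefixes of length at most $d$ have pairwise different sets of tails, so merging two of them would add a string outside $L$. Hence all such merges are refused. For $i<j$, merging $u_i$ and $u_j$ in the prefix tree adds exactly the strings $u_ia^j$ and $u_ja^i$, so one of them is in the negative sample. These $t(t-1)/2$ pairs of strings are disjoint. ❑

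We now consider an arbitrary deterministic inference algorithm. It need not be efficient or consistent. It may also depend on the order of the data, provided that its characteristic samples work in every order. The next lemma is the familiar obstruction to teaching two concepts with compatible samples [5, 8]. Summing it over pairs of neighbouring concepts is the method of Kirkpatrick, Simon and Zilles [20]. What we have to supply is a family of languages with few states on which the two signs behave very differently.

**Lemma 5.1**

Let $x\notin L$, and let $C$ and $C'$ be characteristic samples of $L$ and $L\cup\{x\}$ for the same algorithm. Then $x\in C_-$ or $x\in C'_+$.

*Proof:*

Otherwise $x$ occurs in neither sample, and their union is a sample of both languages. The output on this union would have to accept exactly $L$ and exactly $L\cup\{x\}$. ❑

**Theorem 5.1**

Suppose that, for some algorithm, every language with at most $n$ states has a characteristic sample with at most $m_+$ positive and $m_-$ negative strings. Then for all integers $r\ge1$ and $g\ge0$ with $r(g+9)\le n$,
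$$m_-\ \ge\ r\left(1-\frac{m_+}{2r^2k^g}\right).$$

*Proof:*

Let $d$ be the least integer with $k^d\ge2r$. Then $k^d<2kr$, so the number of strings shorter than $d$ is $(k^d-1)/(k-1)<4r$. Let $\mathcal F_j$ be the family of the sets of $j$ strings of length $2d+g$ whose prefixes of length $d$ are pairwise different.

We first count the sets of tails $T_F(z)$ of a set $F\in\mathcal F_j$ with $j\le r$. The strings $z$ shorter than $d$ give at most $4r-1$ of them. If $|z|\ge d$, then $T_F(z)$ is empty or is a singleton $\{y\}$, where $y$ is a suffix of a string of $F$ and $|y|\le d+g$. There are at most $4r-1$ such $y$ shorter than $d$, and at most $r(g+1)$ others. So $F$ has at most
$$2(4r-1)+r(g+1)+1\le r(g+9)\le n$$
states, and so does its complement. Fix a characteristic sample $C^F$ of $\Sigma^*-F$ within the given bounds.

Consider the pairs $(G,x)$ with $G\in\mathcal F_{r-1}$ and $G\cup\{x\}\in\mathcal F_r$. Each $G$ occurs in exactly
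$$Y=(k^d-r+1)\,k^{d+g}\ \ge\ 2r^2k^g$$
pairs, and each member of $\mathcal F_r$ arises from exactly $r$ pairs. Their number is therefore $Y|\mathcal F_{r-1}|=r|\mathcal F_r|$.

By Lemma 5.1, every pair satisfies $x\in C^{G\cup\{x\}}_-$ or $x\in C^G_+$. At most $m_-|\mathcal F_r|$ pairs satisfy the first condition, and at most $m_+|\mathcal F_{r-1}|$ satisfy the second. Hence
$$r|\mathcal F_r|\ \le\ m_-|\mathcal F_r|+m_+\frac{r|\mathcal F_r|}{Y},$$
which gives the result. ❑

**Corollary 5.1**

Suppose that the hypothesis of Theorem 5.1 holds for every $n$.

1. If $m_+=O(n^2)$, then $m_-=\Omega(n)$.
2. If $m_+=O(n^c)$ with $c>2$, then $m_-\ge(1-o(1))\,n/((c-2)\log_kn)$.

*Proof:*

In both cases we take $r=\lfloor n/(g+9)\rfloor$.

If $m_+\le\gamma n^2$, fix a constant $g$ with $k^g\ge4\gamma(g+9)^2$. For $n\ge g+9$ we have $r\ge n/(2(g+9))$, and Theorem 5.1 gives $m_-\ge r/2$.

If $m_+=O(n^c)$, let $g=\lceil(c-2)\log_kn+3\log_k\log_kn\rceil$. Then $r=(1-o(1))\,n/((c-2)\log_kn)$ and $m_+/(r^2k^g)=O(1/\log n)$. ❑

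So the number of negative strings in Theorem 4.2 has the optimal order in part 1, and is asymptotically exact in part 2. By complementation, both the upper and the lower bounds also hold with the two signs exchanged.

### 5.2 Incremental algorithms

An algorithm that starts afresh at each update has to read its data. An *incremental* algorithm need not do so. It receives one example at a time, keeps whatever it wishes in memory, and after each example holds its conjecture there as a transition table.

In the *orthogonal vectors problem* we are given two sets $U,V\subseteq\{0,1\}^d$ of $M$ vectors each. We must decide whether some $x\in U$ and $y\in V$ have no 1 in a common position. The Strong Exponential Time Hypothesis (SETH) implies that this cannot be done in time $M^{2-\varepsilon}d^{O(1)}$ for any $\varepsilon>0$ [21].

**Theorem 5.2**

Assume SETH and let $0<\varepsilon<1$. No deterministic incremental algorithm has all of the following properties.

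1. Its conjecture is always consistent with the examples read.
2. Each regular $L$ has a sample $C(L)$, computable from $A(L)$ in polynomial time, such that the conjecture is $A(L)$ whenever the examples read form a sample of $L$ that includes $C(L)$.
3. If the examples read, including the current one $x$, have total size $N$ and form a sample of a language with $n$ states, then the update on $x$ takes time $N^{1-\varepsilon}(n+|x|+1)^{O(1)}$.

*Proof:*

We use such an algorithm to solve the orthogonal vectors problem. Regard $0$ and $1$ as letters of $\Sigma$, and present the strings of $U$ as negative examples. They form a sample of the empty language, so this takes time $M^{2-\varepsilon}d^{O(1)}$.

For $y\in V$, let $L_y$ be the set of strings in $\{0,1\}^d$ that are orthogonal to $y$. It has at most $d+2$ states, and $A(L_y)$ and $C(L_y)$ can be computed in time $d^{O(1)}$. We have to decide whether $U\cap L_y\neq\emptyset$. If a positive string of $C(L_y)$ is in $U$, which we check in a prefix tree of $U$, the answer is yes. Otherwise we present $C(L_y)$ to the algorithm and record every change that it makes to its memory.

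If $U\cap L_y=\emptyset$, all the examples read form a sample of $L_y$. By property 3 these updates end within a fixed bound $M^{1-\varepsilon}d^{O(1)}$, and by property 2 the conjecture is $A(L_y)$. If $U\cap L_y\neq\emptyset$, the conjecture cannot be $A(L_y)$, by property 1.

We therefore answer yes if the time bound is exceeded. Otherwise we compare the conjecture with $A(L_y)$, exploring at most $d+3$ of its states, and answer yes iff they are not isomorphic. Then we undo the recorded changes and pass to the next $y$. The total time is $M^{2-\varepsilon}d^{O(1)}$, which contradicts SETH. ❑

The algorithm of Section 3 with $h=0$, run again after each example, has properties 1 and 2 and update time $O(N)$. Under SETH its exponent is thus optimal for worst-case updates. The theorem makes no assertion about amortized time.

## 6. References

[1] E. M. Gold. "Language identification in the limit". *Information and Control*, 10, pp 447-474, 1967.

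[2] E. M. Gold. "Complexity of automaton identification from given data". *Information and Control*, 37, pp 302-320, 1978.

[3] J. Oncina and P. García. "Inferring regular languages in polynomial updated time". In *Pattern Recognition and Image Analysis*, World Scientific, pp 49-61, 1992.

[4] L. Pitt. "Inductive inference, DFAs, and computational complexity". In *Analogical and Inductive Inference*, LNCS 397, pp 18-44, 1989.

[5] C. de la Higuera. "Characteristic sets for polynomial grammatical inference". *Machine Learning*, 27, pp 125-138, 1997.

[6] K. J. Lang. "Random DFA's can be approximately learned from sparse uniform examples". *Proc. COLT*, pp 45-52, 1992.

[7] D. Angluin. "Learning regular sets from queries and counterexamples". *Information and Computation*, 75, pp 87-106, 1987.

[8] S. A. Goldman and H. D. Mathias. "Teaching a smarter learner". *Journal of Computer and System Sciences*, 52, pp 255-267, 1996.

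[9] L. Bohn and C. Löding. "Constructing deterministic ω-automata from examples by an extension of the RPNI algorithm". *Proc. MFCS*, 2021. arXiv:2108.03735.

[10] G. Baliga, J. Case and S. Jain. "Language learning with some negative information". *Journal of Computer and System Sciences*, 51, pp 273-285, 1995.

[11] J. L. Balcázar, J. Díaz, R. Gavaldà and O. Watanabe. "The query complexity of learning DFA". *New Generation Computing*, 12, pp 337-358, 1994.

[12] A. W. Biermann and J. A. Feldman. "On the synthesis of finite-state machines from samples of their behavior". *IEEE Trans. on Computers*, C-21, pp 592-597, 1972.

[13] O. Maler and A. Pnueli. "On the learnability of infinitary regular sets". *Information and Computation*, 118, pp 316-326, 1995.

[14] A. Birkendorf, A. Böker and H. U. Simon. "Learning deterministic finite automata from smallest counterexamples". *SIAM Journal on Discrete Mathematics*, 13, pp 465-491, 2000.

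[15] M. P. Vasilevskii. "Failure diagnosis of automata". *Cybernetics*, 9, pp 653-665, 1973.

[16] T. S. Chow. "Testing software design modeled by finite-state machines". *IEEE Trans. on Software Engineering*, SE-4, pp 178-187, 1978.

[17] L. Bohn and C. Löding. "Constructing deterministic parity automata from positive and negative examples". arXiv:2302.11043, 2023.

[18] R. Paige and R. E. Tarjan. "Three partition refinement algorithms". *SIAM Journal on Computing*, 16, pp 973-989, 1987.

[19] T. Hagerup, P. B. Miltersen and R. Pagh. "Deterministic dictionaries". *Journal of Algorithms*, 41, pp 69-85, 2001.

[20] D. Kirkpatrick, H. U. Simon and S. Zilles. "Optimal collusion-free teaching". *Proc. ALT*, 2019.

[21] R. Williams. "A new algorithm for optimal 2-constraint satisfaction and its implications". *Theoretical Computer Science*, 348, pp 357-365, 2005.
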